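\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\aco}{aco}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{On the Optimal Dimension of Terminal Embeddings of Low-Dimensional Submanifolds of $\R^N$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\M\subset\R^N$ be a compact $d$-dimensional submanifold whose reach and volume obey fixed bounds. Iwen and Roach constructed a map $f:\R^N\to\R^m$ with $m=\mathcal O(\epsilon^{-2})$ that preserves the distance from every point of $\R^N$ to every point of $\M$ up to a factor $1\pm\epsilon$. We show that the exponent $2$ can be lowered for every $d$, and we find its optimal value. For $d\ge5$ the smallest dimension that works for all such manifolds has order exactly
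$$\epsilon^{-\frac{2d(d+4)}{d^2+6d+16}}.$$
For $d\le3$ the exact order is this power times $(\log\frac1\epsilon)^{(8-2d)/(d^2+6d+16)}$, and for $d=4$ it is this power up to a factor $(\log\log\frac1\epsilon)^{2/7}$. The dependence on reach and volume is determined as well. The upper bound is attained by an outer extension of a linear map, while the lower bound holds for all maps.
\end{abstract}

\section{Introduction}

The Johnson-Lindenstrauss (JL) lemma \cite{JL} embeds any $n$ points of $\R^N$ into $\mathcal O(\epsilon^{-2}\log n)$ dimensions while nearly preserving their mutual distances. Terminal embeddings, introduced by Elkin, Filtser and Neiman \cite{EFN}, must also preserve the distances from these points to the rest of space. We call $f:\R^N\to\R^m$ an {\bf $\epsilon$-terminal embedding of $X\subset\R^N$} if
\begin{equation}\label{eq:term}
\left|\|f(x)-f(y)\|^2-\|x-y\|^2\right|\le\epsilon\|x-y\|^2\qquad\text{for all }x\in X,\ y\in\R^N .
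\end{equation}
For $|X|=n$, Mahabadi, Makarychev, Makarychev and Razenshteyn \cite{MMMR} obtained $m=\mathcal O(\epsilon^{-4}\log n)$, and Narayanan and Nelson \cite{NN} improved this to $\mathcal O(\epsilon^{-2}\log n)$. Iwen and Roach \cite{IR} then treated infinite sets. Their main theorem gives a terminal embedding of a compact $d$-dimensional submanifold $\M$ with
\begin{equation}\label{eq:IR}
m\le c\,(\ln\beta_\M+4d)/\epsilon^2,
\end{equation}
where $c$ is absolute and $\beta_\M$ depends on $d$ and on the reaches and volumes of $\M$ and $\partial\M$. An expanded account appears in \cite{CIR}, and H\"older continuous embeddings of the same dimension are constructed in \cite{BCHI}. To our knowledge, the bound \eqref{eq:IR} has not been improved.

The known lower bounds do not force the factor $\epsilon^{-2}$ for manifolds of given reach and volume. That of Larsen and Nelson \cite{LN} uses finite sets whose size grows as $\epsilon\to0$, and the manifold bound of \cite{IST} stays bounded as $\epsilon\to0$. In this paper we replace $\epsilon^{-2}$ by a smaller power of $1/\epsilon$ and prove that the new power is optimal. One of our tools is a variant of the rank reduction with which Jain \cite{Jain} recently found the sharp JL dimension for finite sets.

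\subsection{Compressive Classification at High Accuracy}

Suppose, as in the application that motivates \cite{IR}, that $\M$ is a union of two classes $\M_1$ and $\M_2$, and that a query $y$ is to be assigned to the nearer one. Put $R_i=\dist(y,\M_i)$. By \eqref{eq:term}, the correct class can be read off from $f(y)$ and the sets $f(\M_i)$ whenever $|R_1^2-R_2^2|>\epsilon(R_1^2+R_2^2)$. Noise orthogonal to both classes increases $R_1^2+R_2^2$ and leaves $R_1^2-R_2^2$ unchanged. Noisy queries therefore call for small $\epsilon$ even though the data model stays the same. This is the regime in which the results below improve on \eqref{eq:IR}. For surfaces, for example, the dimension drops from $\epsilon^{-2}$ to about $\epsilon^{-3/4}$.

\subsection{The Main Results and an Outline of Their Proofs}

For $d\in\mathbb N$, $v\ge1$ and $\epsilon\in(0,1)$ set $D:=d^2+6d+16$, $L:=\ln(16/\epsilon)$, and
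\begin{equation}\label{eq:mstar}
\Lambda:=\begin{cases}L^{1-d/4}&d\le3,\\(\ln L)^2&d=4,\\1&d\ge5,\end{cases}
\qquad
m_*:=\frac{(v\epsilon^2)^{(2d+16)/D}}{\epsilon^2}\left(1+\frac\Lambda v\right)^{8/D}.
\end{equation}
Submanifolds are of class $C^2$ and may have a boundary.

\begin{Theorem}[The Main Result]\label{thm:main}
For every $d$ there are constants $C_d$ and $\kappa_d$ with the following property. Let $\M\subset\R^N$ be a compact $d$-dimensional submanifold such that $\M$ and every connected component of $\partial\M$ have reach at least $\tau>0$. Let $V_\M$ and $V_{\partial\M}$ be the volumes of $\M$ and $\partial\M$. Suppose that $v\ge1$ and $\epsilon\in(0,1)$ satisfy
\begin{equation}\label{eq:hyp}
\frac{V_\M}{\tau^d}+\frac{V_{\partial\M}}{\tau^{d-1}}\le v\le\epsilon^{-2}L^{-\kappa_d}.
\end{equation}
Then there are $m\le C_d\,m_*$, a matrix $\Phi\in\R^{m\times N}$, and an $\epsilon$-terminal embedding $f:\R^N\to\R^{m+1}$ of $\M$ with $f(x)=(\Phi x,0)$ for all $x\in\M$.
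\end{Theorem}
\begin{proof}See Section~\ref{sec:upper}.\end{proof}

\begin{Theorem}[Optimality]\label{thm:lower}
For every $d$ there are constants $C_d$ and $\kappa_d$ with the following property. If $C_d\le v\le\epsilon^{-2}L^{-\kappa_d}$, then there is a manifold $\M$ as in Theorem~\ref{thm:main}, with $\tau=1$ and $N\le C_d\,m_*$, such that every $\epsilon$-terminal embedding $f:\R^N\to\R^m$ of $\M$ has $m\ge m_*/C_d$. When $d=4$, the quantity $m_*$ is to be computed here with $\Lambda=1$.
\end{Theorem}
\begin{proof}See Section~\ref{sec:lower}.\end{proof}

For $d\ne4$, the optimal dimension in this range is therefore $m_*$, up to factors depending only on $d$. For fixed $v\ge C_d$ and $\epsilon\to0$ its order is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c|c|c}
$d=1$&$d=2$&$d=3$&$d=4$&$d\ge5$\\\hline
$\epsilon^{-10/23}L^{6/23}$&$\epsilon^{-3/4}L^{1/8}$&$\epsilon^{-42/43}L^{2/43}$&$\epsilon^{-8/7}$, up to $(\ln L)^{2/7}$&$\epsilon^{-2d(d+4)/D}$
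\end{tabular}
\end{center}
The upper restriction on $v$ in \eqref{eq:hyp} costs little. If it fails and $\epsilon$ is small, Theorem~\ref{thm:lower} with the largest permitted $v$ shows that \eqref{eq:IR} is already optimal up to logarithmic factors. We do not close the doubly logarithmic gap for $d=4$. Also, unlike in \eqref{eq:IR}, our constants depend on $d$, and $\Phi$ is adapted to $\M$.

The proofs rest on the fact that a query at distance $r$ from $\M$ must resolve the features of $\M$ within distance about $r$ more precisely than distant ones. We keep the coarse features of $\M$ exactly, and compress the others by a JL map which preserves about $m^2$ chosen inner products exactly. The costliest inner products are those between a cluster of nearby features and a single distant feature. Counting them gives $m_*$, and the same configuration gives the lower bound.

Section~\ref{sec:prelim} fixes notation and expands $\M$ into features at all scales. Section~\ref{sec:ext} contains an extension theorem and a JL theorem with exact constraints, neither of which is specific to manifolds. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the two theorems above.

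\section{Notation and Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, $B(x,r)$ for a closed ball, and $P_E$ for the orthogonal projection onto $E$. We put $\aco(Y):={\rm conv}(Y\cup-Y\cup\{0\})$. A {\bf $\delta$-net} is a maximal $\delta$-separated subset. The letters $C,c$ denote positive constants that depend only on $d$ and may change from line to line, and $\asymp$ is equality up to such constants.

The {\bf reach} of a closed set is the supremum of all $t$ such that every point at distance less than $t$ from the set has a unique nearest point in it \cite{Fed}. The set of {\bf unit secants} $S_\M$ is the closure of $\{(x-y)/\|x-y\|:x\ne y\in\M\}$. We write $T_x$ for the $d$-dimensional linear tangent space at $x\in\M$, boundary points included. After rescaling we may take $\tau=1$ in Theorem~\ref{thm:main}, and we do so from now on.

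\subsection{Covering Numbers and a Multiscale Expansion}

The first lemma collects standard facts.

\begin{Lemma}\label{lem:geom}
Let $\M$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(i)] For $x,y\in\M$ we have $\dist(y-x,T_x)\le\frac12\|y-x\|^2$ and $\|P_{T_x}-P_{T_y}\|\le2\|x-y\|$.
\item[(ii)] For $a\in\M$, the set $\M\cap B(a,\frac1{10})$ lies in the image of a map $F_a(\xi)=a+\xi+g_a(\xi)$, where $g_a:T_a\to T_a^\perp$ is supported in the unit ball and has $C^{1,1}$ norm at most $C$.
\item[(iii)] For $\delta\le1$, a $\delta$-net of $\M$ has at most $Cv\delta^{-d}$ points. At most $C(1+R/\delta)^d$ of them lie in any ball $B(x,R)$ with $x\in\M$ and $R\le\frac1{10}$. A $\delta$-net of $S_\M$ has at most $(Cv/\delta)^C$ points.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) The first inequality follows from \cite[Theorem 4.18]{Fed}. It bounds the second fundamental form by $1$, so $P_{T_x}$ is $1$-Lipschitz along curves in $\M$. If $\|x-y\|\le1$, the nearest point projection maps the segment $[x,y]$ to a curve in $\M$ of length at most $2\|x-y\|$ \cite[Theorem 4.8(8)]{Fed}. If $\|x-y\|>1$, the second inequality is trivial.

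(ii) For $x,y\in\M\cap B(a,\frac1{10})$, part (i) gives $\dist(y-x,T_a)\le\frac3{10}\|y-x\|$ and $\|P_{T_x}-P_{T_a}\|\le\frac15$. So this set is the graph of a function $g$ on a compact subset of $T_a$, and its tangent spaces are graphs of linear maps $G(\xi)$ of norm at most $1$. By (i) again,
$$\|g(\xi')-g(\xi)-G(\xi)(\xi'-\xi)\|\le C\|\xi'-\xi\|^2,\qquad\|G(\xi')-G(\xi)\|\le C\|\xi'-\xi\|.$$
Whitney's theorem \cite[Chapter VI, Theorem 4]{Stein} extends scalar data of this kind to a $C^{1,1}$ function on $\R^d$, by a linear operator whose norm is bounded in terms of $d$ alone. Applying it to $\langle g,u\rangle$ for all unit vectors $u$ extends $g$ with a bound independent of $N$. Now multiply by a cutoff function.

(iii) Suppose that $R\le\frac1{10}$ and that $B(a,R)$ misses $\partial\M$. The projection of $(\M\cap B(a,R))-a$ to $T_a$ meets $B(0,R/2)\subset T_a$ in a nonempty, relatively open and closed set, and so contains this ball. Thus $\M\cap B(a,R)$ has volume at least $cR^d$. The same argument applies to each component of $\partial\M$ in dimension $d-1$. By packing, $\partial\M$ is covered by $CV_{\partial\M}$ balls of radius $\frac1{400}$, and then $\M$ is covered by $Cv$ balls of radius $\frac1{200}$ centered on $\M$. With (ii), this proves the claims about nets of $\M$. A unit secant with $\|x-y\|\le\delta$ lies within $C\delta$ of the unit ball of $T_a$, for some $a$ in a $\delta$-net. Any other unit secant is determined up to $C\delta$ by two points of a $\delta^2$-net. This proves the last claim.
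\end{proof}

The square sum bound in the next lemma is a dyadic form of Dorronsoro's estimate \cite{Dor}.

\begin{Lemma}\label{lem:exp}
Let $\M$ be as in Theorem~\ref{thm:main}. There is a countable set of indices $\lambda$, each with a vector $b_\lambda\in\R^N$, a scale $\ell_\lambda\in\{1,\frac12,\frac14,\dots\}$ and a location $x_\lambda\in\M$, such that the following hold.
\begin{enumerate}
\item[(i)] Every $x\in\M$ has an expansion $x=\sum_\lambda c_\lambda(x)b_\lambda$ with $|c_\lambda(x)|\le1$ and at most $C$ nonzero coefficients of each scale. If $c_\lambda(x)\ne0$, then $\|x-x_\lambda\|\le C\ell_\lambda$.
\item[(ii)] There are at most $Cv\ell^{-d}$ indices of scale $\ell$. At most $C(1+R/\ell)^d$ of them are located in any ball $B(x,R)$ with $x\in\M$ and $R\le\frac1{50}$.
\item[(iii)] For $\ell_\lambda<1$ we have $\|b_\lambda\|\le C\omega_\lambda\ell_\lambda^2$, where $\omega_\lambda\in[0,1]$ and $\sum_\lambda\omega_\lambda^2\ell_\lambda^d\le Cv$.
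\end{enumerate}
\end{Lemma}

\begin{proof}
Let $a$ run through a $\frac1{50}$-net of $\M$, and identify $T_a$ with $\R^d$. For a dyadic subcube $I$ of $I_0=[-\frac12,\frac12)^d$, with side $\ell$ and center $\xi_I$, let $q_I$ be the $L^2(I)$-projection of $F_a$ onto the polynomials of degree at most two. Let $\hat I$ be the parent of $I$, put $q_{\hat I_0}=0$, and write
$$q_I(\xi)-q_{\hat I}(\xi)=\sum_{|\alpha|\le2}\left(\frac{\xi-\xi_I}\ell\right)^\alpha b_{a,I,\alpha}.$$
The indices are those triples $\lambda=(a,I,\alpha)$ for which $F_a(I)$ meets $\M\cap B(a,\frac1{50})$. We take $x_\lambda$ in this intersection and $\ell_\lambda=\ell$. Taylor's theorem gives $\|F_a-q_I\|\le C\ell^2$ on $I$, so $\|b_\lambda\|\le C\ell_\lambda^2$ when $\ell_\lambda<1$. Part (i) follows by telescoping in one chart that contains $x$. Part (ii) follows from Lemma~\ref{lem:geom}(iii), since only $C$ charts contribute to a ball of radius $\frac1{50}$.

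For (iii), fix $a$ and $\ell<1$. Let $\Pi_{2\ell}$ be the $L^2(I_0)$-projection onto the functions that are quadratic on each dyadic cube of side $2\ell$. Summing over the indices of this chart and scale,
$$\sum\ell^d\|b_\lambda\|^2\le C\|g_a-\Pi_{2\ell}g_a\|_{L^2(I_0)}^2\le C\int\min\{1,\|\ell\zeta\|^6\}\,\|\widehat{g_a}(\zeta)\|^2\,d\zeta .$$
For the second inequality, split $g_a$ at frequency $1/\ell$, apply the third order Poincar\'e inequality on each cube to the low frequency part, and use Plancherel's theorem. Multiply by $\ell^{-4}$ and sum over $\ell$. The result is at most $C\int\|\zeta\|^4\|\widehat{g_a}\|^2\le C\|\Delta g_a\|_{L^2}^2\le C$. There are at most $Cv$ charts, so we may take $\omega_\lambda=\|b_\lambda\|/(C\ell_\lambda^2)$.
\end{proof}

\subsection{The Scales Used in Both Proofs}\label{sec:scales}

Assume that $1\le v\le\epsilon^{-2}L^{-\kappa_d}$, and put
$$\Xi:=1+\Lambda/v,\qquad h:=(v/m_*)^{1/d},\qquad\sigma:=\epsilon\sqrt{m_*},\qquad r_*:=h^2/\sigma,\qquad p_*:=(h/\sigma)^d .$$
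Substituting \eqref{eq:mstar} gives $h=(v\epsilon^2)^{(d+4)/D}\,\Xi^{-8/(dD)}$ and
\begin{equation}\label{eq:ident}
r_*=h^{\frac d{d+4}}\,\Xi^{-\frac4{d(d+4)}},\qquad p_*=(r_*/h)^d=(r_*/\sigma)^{d/2},\qquad\Xi\,p_*^{1+d/4}=h^{-d},\qquad r_*^2\sqrt{p_*}=\Xi^{-2/d}.
\end{equation}
Note that $1\le\Xi\le2L$, and that $v$ and $1/h$ are at most $e^{CL}$.

We write $x\ll y$ to mean $x\le CL^Ch^c\,y$. Since $L\ge e$ and $h\le L^{-\kappa_d(d+4)/D}$, a large enough $\kappa_d$ turns each such relation used below into the inequality $x\le y$, with any fixed constant and power of $L$ to spare. It also makes $\epsilon$ as small as we please. We choose $\kappa_d$ last. By \eqref{eq:ident},
\begin{equation}\label{eq:order}
h^2\ll\sigma\ll h\ll r_*\ll1,\qquad1\ll p_*\ll h^{-d}\le m_* .
\end{equation}

\section{The Main Extension and Embedding Results and Their Proofs}\label{sec:ext}

The constructions of \cite{NN,IR} need a matrix that nearly preserves norms on the convex hull of the unit secants. Our first technical result asks for this only on smaller sets, in which the secants from a point are damped unless their length is about $r$. For a compact set $X\subset\R^N$, $a\in X$ and $r>0$, define
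$$W_{a,r}(x):=\frac r{r^2+\|x-a\|^2},\qquad\mathcal C_{a,r}:=\aco\{W_{a,r}(x)(x-a):x\in X\}.$$

\begin{Theorem}\label{thm:ext}
Let $\epsilon\in(0,1)$. Suppose that $\Phi\in\R^{m\times N}$ satisfies $\big|\|\Phi z\|-\|z\|\big|\le\epsilon$ for all $a\in X$, $r>0$ and $z\in\mathcal C_{a,r}$. Then the map $x\mapsto(\Phi x,0)$ on $X$ extends to a $42\epsilon$-terminal embedding $f:\R^N\to\R^{m+1}$ of $X$.
\end{Theorem}
\begin{proof}See Section~\ref{sec:pfext}.\end{proof}

The second result supplies the matrices. It measures the size of a set in the following way.

\begin{Definition}
A subset $Z$ of a Euclidean space is {\bf $(s,t)$-samplable} if there is a family of at most $e^t$ subspaces, each of dimension at most $t$, with the following property. Every $z\in Z$ is the mean of a finitely valued random vector $\hat z$ that lies in their union and satisfies $\mathbb E\|\hat z-z\|^2\le s^2$.
\end{Definition}

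This property passes to subsets and to images under orthogonal projections, and both parameters add under Minkowski sums. A subspace of dimension $t$ is $(0,t)$-samplable. If $Y$ consists of at most $n$ vectors of norm at most $R$, then
\begin{equation}\label{eq:maurey}
\aco(Y)\ \text{ is }\ \big(R/\sqrt q,\ q\ln(e+en/q)\big)\text{-samplable for every }q\in\mathbb N .
\end{equation}
This is Maurey's argument \cite{Pis}: let $\hat z$ be the average of $q$ independent samples from $Y\cup-Y\cup\{0\}$ with mean $z$, and use $\binom nq\le(en/q)^q$.

\begin{Theorem}\label{thm:JL}
Let $H$ be a finite-dimensional Euclidean space, $m\in\mathbb N$, and $A_1,\dots,A_{m^2}$ symmetric operators on $H$. Let $t_0\ge1$, and let $(Z_i,Z_i')$ be at most $e^{t_0}$ pairs of subsets of $H$. Suppose that $Z_i$ and $Z_i'$ are $(s_i,t_i)$-samplable, with $t_0\le t_i\le m$. Then there is a linear map $\Psi:H\to\R^{4m}$ such that $\Gamma:=\Psi^*\Psi-I$ satisfies $\tr(\Gamma A_j)=0$ for all $j$, and
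$$|\langle\Gamma z,z'\rangle|\le C\sqrt{t_i/m}\,(\|z\|+s_i)(\|z'\|+s_i)\qquad\text{for all }i,\ z\in Z_i,\ z'\in Z_i'.$$
Here $C$ is an absolute constant.
\end{Theorem}
\begin{proof}See Section~\ref{sec:pfJL}.\end{proof}

\subsection{Reducing the Rank under Exact Constraints}

The following lemma is a version of \cite[Proposition 3.1]{Jain} with weights and exact constraints, and the iteration in Section~\ref{sec:pfJL} is also taken from \cite{Jain}. Jain uses a matrix form of the Lovett-Meka walk \cite{LM}. We instead minimize a potential modeled on the discounted exponential weights of \cite{LRR}. That rank $\mathcal O(m)$ accommodates $m^2$ exact constraints, in the absence of other requirements, is classical \cite{Bar}.

\begin{Lemma}\label{lem:step}
Let $n\ge4m$, and let $A_1,\dots,A_{m^2}$ be symmetric $n\times n$ matrices. Let $u_i\in\R^n$ be finitely many unit vectors, and let $\theta_i\ge1$ satisfy $\sum_ie^{-\theta_i}\le1$. Then there is a symmetric matrix $G$ with $\|G\|\le1$, ${\rm rank}(I+G)\le3n/4$, $\tr(GA_j)=0$ for all $j$, and $|\langle Gu_i,u_i\rangle|\le11\sqrt{\theta_i/n}$ for all $i$.
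\end{Lemma}

\begin{proof}
We may assume that there is at least one $u_i$. Among the symmetric matrices with $\|G\|\le1$ and $\tr(GA_j)=0$ for all $j$, let $G$ minimize $\Theta=\sum_i\Theta_i$, where
$$\Theta_i(G):=e^{-\theta_i}\cosh\left(\sqrt{n\theta_i}\,\langle Gu_i,u_i\rangle\right)\exp\left(-9\theta_i\|G\|_F^2/n\right).$$
Let $V$ be spanned by the eigenvectors of $G$ with eigenvalues in $(-1,1)$, and suppose that $\dim V\ge n/2$. The symmetric matrices $U=P_VUP_V$ that are Frobenius orthogonal to $G$ and to every $A_j$ form a space $\mathcal U$ of dimension at least $n^2/8+n/4-m^2-1\ge n^2/16$.

For $U\in\mathcal U$ with $\|U\|_F=1$, the matrix $G+sU$ is admissible when $|s|$ is small, and $\|G+sU\|_F^2=\|G\|_F^2+s^2$. Hence
$$0\le\frac{d^2}{ds^2}\Theta(G+sU)\Big|_{s=0}=\sum_i\Theta_i(G)\,\theta_i\left(n\langle Uu_i,u_i\rangle^2-\frac{18}n\right).$$
Sum over an orthonormal basis of $\mathcal U$. Since $\sum_U\langle Uu_i,u_i\rangle^2\le\|u_iu_i^*\|_F^2=1$, each bracket sums to at most $n-18n/16<0$, a contradiction.

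So more than $n/2$ eigenvalues of $G$ equal $\pm1$. Replacing $G$ by $-G$ if necessary, at least $n/4$ of them equal $-1$. Finally, $\Theta_i(G)\le\Theta(0)\le1$ and $\|G\|_F^2\le n$ give $\sqrt{n\theta_i}\,|\langle Gu_i,u_i\rangle|\le10\theta_i+\ln2\le11\theta_i$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ext}}\label{sec:pfext}

We follow the minimax argument of \cite{MMMR,NN}. Taking $r=\|x-a\|$ in the hypothesis gives $\big|\|\Phi(x-a)\|^2-\|x-a\|^2\big|\le8\epsilon\|x-a\|^2$ for $x,a\in X$. Now let $y\notin X$, let $a\in X$ be nearest to $y$, and write $y=a+ru$ with $\|u\|=1$. By the minimax theorem,
$$\min_{\|u'\|\le1}\max_{z\in\mathcal C_{a,r}}\big(\langle u,z\rangle-\langle u',\Phi z\rangle\big)=\max_{z\in\mathcal C_{a,r}}\big(\langle u,z\rangle-\|\Phi z\|\big)\le\epsilon .$$
Take a minimizer $u'$ and put $f(y):=\big(\Phi a+ru',\ r\sqrt{1-\|u'\|^2}\big)$. For $x\in X$,
$$\|f(x)-f(y)\|^2-\|x-y\|^2=\|\Phi(x-a)\|^2-\|x-a\|^2+2r\big(\langle u,x-a\rangle-\langle u',\Phi(x-a)\rangle\big).$$
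As $\mathcal C_{a,r}$ is symmetric, this is at most $8\epsilon\|x-a\|^2+2\epsilon(r^2+\|x-a\|^2)$ in absolute value. The claim follows from $r\le\|x-y\|$ and $\|x-a\|\le2\|x-y\|$.\qed

\subsection{Proof of Theorem~\ref{thm:JL}}\label{sec:pfJL}

For each $i$ and each pair of subspaces $V,V'$ from the families of $Z_i,Z_i'$, take a $\frac14$-net of the unit sphere of $V+V'$. It has at most $9^{2t_i}$ points, and we give each of them the weight $\theta=8t_i$. Then $\sum e^{-\theta}\le\sum_ie^{2t_i}9^{2t_i}e^{-8t_i}\le\sum_ie^{-t_i}\le1$.

Start from $\Psi_0=I$. While the range of $\Psi_k$ has dimension $n_k\ge4m$, apply Lemma~\ref{lem:step} in this range to the operators $\Psi_kA_j\Psi_k^*$ and to the normalized nonzero images of the net points. Then put $\Psi_{k+1}=(I+G)^{1/2}\Psi_k$. This step leaves $\tr(\Psi_kA_j\Psi_k^*)$ unchanged. For a net point $u$ of weight $\theta$, it multiplies $\|\Psi_ku\|^2$ by a factor within $11\sqrt{\theta/n_k}$ of $1$.

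The final map $\Psi$ has rank less than $4m$ and satisfies the exact constraints. Since $n_{k+1}\le3n_k/4$, we have $\sum_kn_k^{-1/2}\le Cm^{-1/2}$. So the net points belonging to $i$ satisfy $|\langle\Gamma u,u\rangle|\le\exp(C\sqrt{t_i/m})-1\le C\sqrt{t_i/m}$. The norm of a quadratic form is at most twice its largest absolute value on a $\frac14$-net. Therefore $|\langle\Gamma w,w'\rangle|\le C\sqrt{t_i/m}\,\|w\|\|w'\|$ for $w\in V$ and $w'\in V'$. Taking $\hat z$ and $\hat z'$ independent, we get
$$|\langle\Gamma z,z'\rangle|=|\mathbb E\langle\Gamma\hat z,\hat z'\rangle|\le C\sqrt{t_i/m}\ \mathbb E\|\hat z\|\ \mathbb E\|\hat z'\|,$$
and the theorem follows.\qed

\section{The Proof of Theorem~\ref{thm:main}}\label{sec:upper}

We construct a matrix with at most $Cm_*$ rows that satisfies the hypothesis of Theorem~\ref{thm:ext} with $C\epsilon$ in place of $\epsilon$. This suffices. Indeed, dividing $\epsilon$ by a constant changes $m_*$ by a bounded factor, and preserves \eqref{eq:hyp} if we start from a larger $\kappa_d$. Throughout this section,
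$$K:=\lceil\log_2L\rceil,\qquad\sigma_k:=2^{-k}\sigma\quad(0\le k\le K).$$

\subsection{Removing the Coarse Scales}

Let $H_0:=\spn\{b_\lambda:\ell_\lambda\ge h\}$, so that $\dim H_0\le Cvh^{-d}=Cm_*$. Let $H_1$ be spanned by $H_0$ and an $\epsilon$-net of $S_\M$. Put $H:=H_1\cap H_0^\perp$ and $Q:=P_H$. Then $\dim H\le e^{CL}$. From now on $\lambda$ runs only over the indices with $\ell_\lambda<h$. By Lemma~\ref{lem:exp},
\begin{equation}\label{eq:Qx}
Qx=\sum_\lambda c_\lambda(x)Qb_\lambda,\qquad\|Qx\|\le Ch^2\qquad(x\in\M).
\end{equation}
Our matrix will be $\Phi z:=(P_{H_0}z,\Psi Qz)$, with $\Psi$ from Theorem~\ref{thm:JL}. Every $z\in\mathcal C_{a,r}$ lies in ${\rm conv}(S_\M)$, and hence within $\epsilon$ of $H_1$. So
\begin{equation}\label{eq:red}
\big|\|\Phi z\|-\|z\|\big|\le\epsilon+\big|\|\Psi Qz\|-\|Qz\|\big| .
\end{equation}

We use two kinds of test sets $Y\subset H$, at most $e^{CL}$ in all.
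\begin{enumerate}
\item For $a$ in a $\sigma_K$-net of $\M$, let $Y_a:=\{Qw:w\in[0,1]S_\M,\ \dist(Qw,QT_a)\le C\sigma_K\}$.
\item For $r\in2^{\mathbb Z}\cap[\sigma_K,2^{K+1}r_*]$ and $a$ in an $r$-net of $\M$, let $Y_{a,r}:=\{W_{a,r}(x)Qx:x\in\M\}$.
\end{enumerate}
For all $a'\in\M$ and $r'>0$, the set $Q\mathcal C_{a',r'}$ lies in $C\aco(Y)$ for some test set $Y$. To see this, let $w=W_{a',r'}(x)(x-a')$, and note that $\|w\|\le\frac12$.
\begin{itemize}
\item If $r'\le\sigma_K$, then $\dist(w,T_{a'})\le r'/2$ by Lemma~\ref{lem:geom}(i). So $Qw\in Y_a$ for a net point $a$ with $\|a-a'\|\le\sigma_K$.
\item If $r'\ge2^Kr_*$, then $\|Qw\|\le Ch^2/r'\le C\sigma_K$. So $Qw$ lies in every $Y_a$.
\item Otherwise take $r\in2^{\mathbb Z}\cap[r',2r')$ and a net point $a$ with $\|a-a'\|\le r$. Then $W_{a',r'}(x)$ is at most $C\min\{W_{a,r}(x),W_{a,r}(a')\}$, so $Qw\in C\aco(Y_{a,r})$.
\end{itemize}

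We will arrange that $\Gamma=\Psi^*\Psi-I$ has trace zero, so that $\|\Psi\|^2\le\dim H$. At the cost of an error $C\epsilon$ in \eqref{eq:red}, we may therefore replace each test set by an $\epsilon/(1+\sqrt{\dim H})$-net of it. By Lemma~\ref{lem:geom}(iii), and since $x\mapsto W_{a,r}(x)Qx$ is $e^{CL}$-Lipschitz on $\M$, we then have $|Y|\le e^{CL}$. It remains to achieve
\begin{equation}\label{eq:goal}
|\langle\Gamma z,z\rangle|\le C\epsilon(\|z\|+\epsilon)\qquad\text{for all test sets $Y$ and all }z\in\aco(Y).
\end{equation}
Treating $\|z\|\ge\epsilon$ and $\|z\|<\epsilon$ separately, one sees that \eqref{eq:goal} gives $\big|\|\Psi z\|-\|z\|\big|\le C\epsilon$.

\subsection{Choosing the Exact Constraints}

To each test set we attach subspaces $E_0\subset\dots\subset E_K$, subspaces $F_k\supset E_K$, and numbers $\beta_k\in[\epsilon,\sigma_K]$, for $0\le k\le K$. For $Y_a$ we take $E_k=F_k=QT_a$ and $\beta_k=\sigma_K$.

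For $Y_{a,r}$ put
$$\rho:=r/r_*,\qquad p:=\rho^{d/2-1/20}\,p_*,\qquad\beta_k:=2^{(d+4)k}\sigma/\sqrt p .$$
Since $2^{-K}p_*^{-2/d}\le\rho\le2^{K+1}$, \eqref{eq:order} gives $1\ll p\ll m_*$. Hence $\epsilon\le\beta_k\ll\sigma_K\le r$. Define
$$\gamma_\lambda:=\ell_\lambda^2\sup\{W_{a,r}(x):c_\lambda(x)\ne0\},\qquad\tilde\omega_\lambda:=\min\left\{1,\ \big(\Lambda(\omega_\lambda^2+1/L)\big)^{2/d}\right\},$$
where $\sup\emptyset=0$, and let
\begin{align*}
\A_k&:=\{\lambda:\gamma_\lambda>\sigma_k\},&E_k&:=\spn\{Qb_\lambda:\lambda\in\A_k\},\\
\A_k'&:=\{\lambda:\tilde\omega_\lambda\gamma_\lambda>\beta_k\},&F_k&:=E_K+\spn\{Qb_\lambda:\lambda\in\A_k'\}.
\end{align*}

\begin{Lemma}\label{lem:spaces}
The following hold for the test sets $Y_{a,r}$ and $0\le k\le K$.
\begin{enumerate}
\item[(i)] $\A_k$ is empty unless $\rho<2^k$. Also $|\A_k|\le C2^{dk}p$ and $|\A_K|\le CL(r/\sigma_K)^{d/2}$.
\item[(ii)] Each $y\in Y_{a,r}$ is a sum $y_0+\dots+y_{K+1}$, where $y_0\in E_0$, $\|y_{K+1}\|\le C\sigma_K$, and $y_j\in C\sigma_j\aco\{\ell_\lambda^{-2}Qb_\lambda:\lambda\in\A_j\}$ for $1\le j\le K$.
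\item[(iii)] Each $y\in Y_{a,r}$ satisfies $\dist(y,F_k)\le C\beta_k$.
\item[(iv)] For fixed $r$ and $k$, the sum of $|\A_k'|$ over all $a$ in the $r$-net is at most $Cv^2\,\Xi\,(r\beta_k)^{-d/2}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) If $\lambda\in\A_k$, then $r^2+\|x-a\|^2<\ell_\lambda^2r/\sigma_k$ for some $x$ with $c_\lambda(x)\ne0$. In particular $r\sigma_k<\ell_\lambda^2<h^2$. Since $h^2/(r\sigma_k)=2^k/\rho$, we have $\rho<2^k$, and at most $1+\log_2(2^k/\rho)\le C\min\{L,(2^k/\rho)^{1/20}\}$ scales occur. Moreover,
$$\|x_\lambda-a\|\le\ell_\lambda\big(C+\sqrt{r/\sigma_k}\big)\le Ch+2^kr_*\ll1 .$$
By Lemma~\ref{lem:exp}(ii), each scale contributes at most $C+C(r/\sigma_k)^{d/2}=C+C(2^k\rho)^{d/2}p_*$ indices. Both bounds follow, since $p\ge L$ and $r\ge\sigma_K$.

(ii) Expand $y=W_{a,r}(x)Qx$ by \eqref{eq:Qx}. Let $y_0$ collect the terms with $W_{a,r}(x)\ell_\lambda^2>\sigma_0$. For $1\le j\le K$, let $y_j$ collect the at most $C$ terms with $\sigma_j<W_{a,r}(x)\ell_\lambda^2\le\sigma_{j-1}$. The norms of the remaining terms are dominated by a geometric series with sum $C\sigma_K$.

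(iii) Consider a nonzero term of the same expansion with $\lambda\notin\A_k'$, and put $t=W_{a,r}(x)\ell_\lambda^2/\beta_k$. The term has norm at most $C\beta_kt\omega_\lambda$, and $t\tilde\omega_\lambda\le1$. The values of $t$ lie in a geometric progression of ratio $4$, and each occurs at most $C$ times. So the terms with $t\le1$ contribute at most $C\beta_k$. If $t>1$, then $\Lambda(\omega_\lambda^2+1/L)\le t^{-d/2}$, whence
$$t\le(L/\Lambda)^{2/d}\qquad\text{and}\qquad t\omega_\lambda\le\Lambda^{-1/2}\,t^{1-d/4}.$$
The sum of $t^{1-d/4}$ over these values is at most $C$ if $d\ge5$, at most $C\ln L$ if $d=4$, and at most $CL^{(1-d/4)/2}$ if $d\le3$. In each case it is at most $C\Lambda^{1/2}$.

(iv) Put $R_\lambda:=\ell_\lambda(\tilde\omega_\lambda r/\beta_k)^{1/2}$, which does not depend on $a$. Since $\tilde\omega_\lambda\ge L^{-2}$ and $\beta_k\ll r$, we have $R_\lambda\ge\ell_\lambda$. As in (i), $\lambda\in\A_k'$ implies $r\le R_\lambda$ and $\|a-x_\lambda\|\le CR_\lambda$. In particular $\ell_\lambda^2\ge r\beta_k\ge\epsilon^2$, so at most $CL$ scales occur. Summing over these scales, Lemma~\ref{lem:exp} gives
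$$\sum\tilde\omega_\lambda^{d/2}\ell_\lambda^d\le\Lambda\sum(\omega_\lambda^2+1/L)\ell_\lambda^d\le C\Lambda v .$$
An index with $CR_\lambda\le\frac1{10}$ is counted for at most $C(R_\lambda/r)^d$ net points. Such indices therefore contribute at most $C\Lambda v(r\beta_k)^{-d/2}$. Every other index has $\ell_\lambda\ge c\sqrt{\beta_k/r}$. There are at most $Cv(r/\beta_k)^{d/2}$ of these, and each is counted at most $Cvr^{-d}$ times. Since $\Lambda v+v^2=v^2\Xi$, the claim follows.
\end{proof}

We require that $\tr\Gamma=0$ and that, for every test set,
\begin{equation}\label{eq:exact}
\langle\Gamma w,w'\rangle=0\qquad\text{for all }w\in E_k,\ w'\in F_k,\ 0\le k\le K .
\end{equation}

\begin{Lemma}\label{lem:count}
These requirements amount to at most $Cm_*^2$ linear conditions on $\Gamma$.
\end{Lemma}

\begin{proof}
The sets $Y_a$ need at most $Cv\sigma_K^{-d}$ conditions in all. The set $Y_{a,r}$ needs at most $|\A_K|^2+\sum_k|\A_k||\A_k'|$. By Lemma~\ref{lem:spaces}(i), the terms $|\A_K|^2$ add up to at most $CL^3v\sigma_K^{-d}$. These two totals are $\ll vh^{-2d}\le m_*^2$ by \eqref{eq:order}.

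Now fix $r$ and $k$. By Lemma~\ref{lem:spaces}(i) and (iv), the identity $r\sigma=\rho h^2$, and \eqref{eq:ident},
$$\sum_a|\A_k||\A_k'|\le C\,2^{dk-kd(d+4)/2}\,v^2\,\Xi\,h^{-d}\rho^{-d/2}p^{1+d/4}=C\,2^{-k(d+d^2/2)}\rho^\nu m_*^2,$$
where $\nu=d^2/8-(1+d/4)/20\in(0,d^2/8)$. Summing over dyadic $r$ with $\rho<2^k$ gives at most $C2^{-dk}m_*^2$, which is summable in $k$.
\end{proof}

\subsection{Bounding the Remaining Inner Products}

Fix a test set $Y$. Put $E_{-1}:=\{0\}$ and $\beta_{K+1}:=\sigma_K$. For $z\in\aco(Y)$ define
$$z_k:=(P_{E_k}-P_{E_{k-1}})z,\quad z_k':=(I-P_{F_k})z\quad(0\le k\le K),\qquad z_{K+1}=z_{K+1}':=(I-P_{E_K})z .$$
All these vectors have norm at most $\|z\|$. Moreover $\|z_k'\|\le C\beta_k$ for $0\le k\le K+1$, by Lemma~\ref{lem:spaces} or by the definition of $Y_a$. For $k\le K$, both $P_{E_K}z$ and $z_{K+1}-z_k'$ lie in $F_k$. So \eqref{eq:exact} implies
\begin{equation}\label{eq:split}
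\langle\Gamma z,z\rangle=2\sum_{k=0}^K\langle\Gamma z_k,z_k'\rangle+\langle\Gamma z_{K+1},z_{K+1}'\rangle .
\end{equation}
Let $Z_k$ and $Z_k'$ be the sets of all $z_k$ and all $z_k'$, as $z$ ranges over $\aco(Y)$.

\begin{Lemma}\label{lem:samp}
For $0\le k\le K+1$ and $0<s\le\beta_k$, both $Z_k$ and $Z_k'$ are $(Cs,\ C2^{-k}\sigma^2/s^2)$-samplable.
\end{Lemma}

\begin{proof}
Apply \eqref{eq:maurey} with $q=\lceil\sigma_K^2/s^2\rceil$, and note that $s\le\sigma_K$ and $L\sigma_K^2\le2^{-K}\sigma^2$. It follows that
\begin{equation}\label{eq:small}
\text{the absolutely convex hull of $e^{CL}$ vectors of norm at most $C\sigma_K$ is }(Cs,\ C2^{-K}\sigma^2/s^2)\text{-samplable.}
\end{equation}
This covers every $Z_k'$, and also $Z_{K+1}$. The set $Z_0$ lies in $E_0$, and $\dim E_0\le C\sigma^2/\beta_0^2\le C\sigma^2/s^2$ for both kinds of test set.

Let $1\le k\le K$. If $Y=Y_a$, then $Z_k=\{0\}$. If $Y=Y_{a,r}$, then $P_{E_k}-P_{E_{k-1}}$ annihilates the vectors $y_0,\dots,y_{k-1}$ of Lemma~\ref{lem:spaces}(ii). So $Z_k$ lies in a projection of
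$$\sum_{j=k}^KC\sigma_j\aco\{\ell_\lambda^{-2}Qb_\lambda:\lambda\in\A_j\}\ +\ \aco\{y_{K+1}:y\in Y\}.$$
The last summand is covered by \eqref{eq:small}. For the $j$th summand use \eqref{eq:maurey} with $q_j=\lceil2^{-3j/2}\sigma^2/s^2\rceil$. The number being rounded is at least $1$, and
$$|\A_j|/q_j\le C2^{dj+3j/2}\,p\beta_k^2/\sigma^2=C2^{dj+3j/2+2(d+4)k}\le e^{Cj}.$$
Thus this summand is $(C2^{-j/4}s,\ Cj2^{-3j/2}\sigma^2/s^2)$-samplable. Adding the parameters over $j\ge k$ proves the lemma.
\end{proof}

We can now finish the proof. List the pair $(Z_k,Z_k')$ once for each test set, each $k$, and each $s\in\{\epsilon,2\epsilon,4\epsilon,\dots\}$ with $s\le\beta_k$. The list has at most $e^{CL}$ entries. For each of them,
$$L/2\le2^{-k}\sigma^2/s^2\le\sigma^2/\epsilon^2=m_* .$$
After enlarging the constant in Lemma~\ref{lem:samp}, we may therefore apply Theorem~\ref{thm:JL} to this list and to the conditions of Lemma~\ref{lem:count}, with $m=\lceil Cm_*\rceil$.

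Given $z\in\aco(Y)$ and $k$, take the largest listed $s$ with $s\le\max\{\epsilon,\|z_k'\|\}$. Since $\|z_k'\|\le C\beta_k$, we have $\|z_k'\|\le Cs$. Also $s\le\|z\|+\epsilon$. Hence
$$|\langle\Gamma z_k,z_k'\rangle|\le C\,2^{-k/2}\,\frac\epsilon s\,(\|z_k\|+Cs)(\|z_k'\|+Cs)\le C\,2^{-k/2}\epsilon(\|z\|+\epsilon).$$
Inserting this into \eqref{eq:split} gives \eqref{eq:goal}. The matrix $\Phi$ has $\dim H_0+4m\le Cm_*$ rows, and Theorem~\ref{thm:ext} completes the proof.\qed

\section{The Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

We begin with a partial converse to Theorem~\ref{thm:ext} that applies to nonlinear maps.

\begin{Lemma}\label{lem:dom}
Let $f$ be an $\epsilon$-terminal embedding of a compact set $X$, and let $\mu$ be a finite signed measure on $X$ with $\mu(X)=0$. Then for all $a\in X$ and $r>0$,
$$\left\|\int x\,d\mu\right\|\le\left\|\int f\,d\mu\right\|+3\epsilon\int W_{a,r}^{-1}\,d|\mu| .$$
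\end{Lemma}

\begin{proof}
For a unit vector $u$ put $y=a+ru$ and $u'=(f(y)-f(a))/r$, so that $\|u'\|\le1+\epsilon$. Polarization and \eqref{eq:term} give, for $x\in X$,
$$|\langle u,x-a\rangle-\langle u',f(x)-f(a)\rangle|\le\frac\epsilon{2r}\left(r^2+\|x-a\|^2+\|x-y\|^2\right)\le\frac{3\epsilon}2W_{a,r}^{-1}(x).$$
Also $\|f(x)-f(a)\|\le2\|x-a\|\le W_{a,r}^{-1}(x)$. Integrate against $\mu$ and maximize over $u$.
\end{proof}

\subsection{Construction of the Manifold}

We use the scales of Section~\ref{sec:scales}, with $\Lambda=1$ if $d=4$. Let $A\ge1$ be a large constant, to be fixed before $\kappa_d$. The constants $C,c$ below do not depend on $A$. Choose powers of two $\ell\in[Ah,2Ah)$ and $r\in[r_*,2r_*)$, so that $\ell\le r\le1$. With a large constant $C_1=C_1(d)$ and $v\ge C_1$, put
$$k:=\lfloor v/C_1\rfloor,\qquad n:=k\ell^{-d}\asymp A^{-d}m_*,\qquad p:=(r/\ell)^d\le p_*,\qquad\eta:=\epsilon/\ell^2 .$$
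If $v\ge\Lambda$, let $J:=0$. This is always the case for $d\ge4$. If $v<\Lambda$, let $J:=\lfloor\frac1{1000}\log_{16}(1/h)\rfloor$. In this second case $d\le3$, $J\asymp L$, and $k\le L^{3/4}\le J\le n$.

\medskip\noindent{\bf Cells and colors.}
Take $k$ copies of $[0,1]^d$. For $0\le j\le J$, a \emph{cell of level $j$} is a dyadic cube $\lambda$ of side $\ell_\lambda=16^{-j}\ell$ in one of the copies. Each cell gets a color $i(\lambda)\in\{1,\dots,n\}$. The $n$ cells of level $0$ get distinct colors, and we identify them with their colors.

If $J\ge1$, let $R$ be the least power of two with $JR^d\ge n$, and split the colors into $J$ nonempty classes of size at most $R^d$. For $j\ge1$, a \emph{block of level $j$} is a dyadic cube of side $R16^{-j}\ell$. Since $1/J\le R\ell\le2$, this side lies between $h^{1/500}$ and $1$, and in particular is at least $r$. Color the cells of level $j$ with the colors of the $j$th class, so that each of these colors occurs in every block of level $j$.

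\medskip\noindent{\bf Bumps.}
The $C^2$ functions on $\R$ that vanish outside $[0,1]$ and are cubic between consecutive multiples of $\frac1{16}$ form a space of dimension $13$. Fix a nonzero $\phi$ in it with $\int\phi(t)\,dt=\int t\phi(t)\,dt=0$. Then $\phi'$ is orthogonal to all quadratic polynomials. For a cell $\lambda$ with lower corner $\xi^\lambda$, put
$$\psi_\lambda(\xi):=\alpha_\lambda\prod_{i=1}^d\phi\left(\frac{\xi_i-\xi_i^\lambda}{\ell_\lambda}\right),\qquad\alpha_\lambda:=\begin{cases}c_0\ell_\lambda^2&\text{at level }0,\\c_0\ell_\lambda^2/\sqrt J&\text{at levels }1,\dots,J.\end{cases}$$
Within each copy, the functions $\partial_1\psi_\lambda$ are orthogonal in $L^2$ to the constants and to each other. Indeed, on a finer cell, the function belonging to a coarser cell is quadratic in $\xi_1$. For $1\le s\le k$ define
$$F_s(\xi):=\Big(\xi,\ 2e_s,\ \sum_\lambda\psi_\lambda(\xi)e_{i(\lambda)}\Big)\in\R^d\times\R^k\times\R^n,\qquad\|\xi\|\le2\sqrt d,$$
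where the sum runs over the cells of the $s$th copy. Let $\M$ be the union of these $k$ graphs. Then $N=d+k+n\le Cm_*$.

At any point, the bumps of levels $1,\dots,J$ have different colors. So for small $c_0=c_0(d)$ we have $\|D^2F_s\|\le1$ and $\|DF_s\|\le2$. If $x,y$ lie on the same graph, then, since the domain is convex, $y-x$ lies within $\frac12\|y-x\|^2$ of the tangent cone at $x$. The same holds for points on different graphs, because then $\|y-x\|\ge2$. By \cite[Theorem 4.18]{Fed}, this means that $\M$ has reach at least $1$. Its boundary components are round spheres of radius $2\sqrt d$, or points if $d=1$. Its diameter is at most $C$, and $V_\M+V_{\partial\M}\le Ck\le v$ for large $C_1$.

\subsection{The Images of the Bumps}

Let $f:\R^N\to\R^m$ be an $\epsilon$-terminal embedding of $\M$. For a cell $\lambda$ in the $s$th copy, put $\mathcal E_\lambda:=\int(\partial_1\psi_\lambda)^2\asymp\alpha_\lambda^2\ell_\lambda^{d-2}$. Let $\mu_\lambda$ be the image under $F_s$ of the measure $-\mathcal E_\lambda^{-1}\partial_1^2\psi_\lambda\,d\xi$. It has total mass $0$ and total variation at most $C/\alpha_\lambda$. Since $f\circ F_s$ is Lipschitz, integration by parts gives
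$$\int x\,d\mu_\lambda=(0,0,e_{i(\lambda)}),\qquad u_\lambda:=\int f\,d\mu_\lambda=\mathcal E_\lambda^{-1}\int\partial_1(f\circ F_s)\,\partial_1\psi_\lambda\,d\xi .$$

\begin{Lemma}\label{lem:pin}
Every cell $\lambda$ satisfies $\|u_\lambda\|^2\le1+\eta h^{-1/100}$ and $\|u_\lambda-u_{i(\lambda)}\|\le h^{1/10}$.
\end{Lemma}

\begin{proof}
Let $I$ be a cell of level $0$, and let $\bar u$ be the mean of $\partial_1(f\circ F_s)$ over $I$. We have $\|\partial_1(f\circ F_s)\|^2\le(1+\epsilon)\|\partial_1F_s\|^2$ almost everywhere. Bessel's inequality therefore gives
$$\ell^d\|\bar u\|^2+\sum_{\lambda\subset I}\mathcal E_\lambda\|u_\lambda\|^2\le(1+\epsilon)\Big(\ell^d+\sum_{\lambda\subset I}\mathcal E_\lambda\Big)\le\ell^d+\sum_{\lambda\subset I}\mathcal E_\lambda+4\epsilon\ell^d .$$
The vector $\bar u$ is the integral of $f$ against a measure of mass $0$ and total variation $2/\ell$, carried by the images of two opposite faces of $I$. The integral of $x$ against this measure is a unit vector. Lemma~\ref{lem:dom}, with radius $\ell$ and a base point in $F_s(I)$, gives $\|\bar u\|^2\ge1-C\epsilon$. In the same way, with radius $\ell_\lambda$, it gives $\|u_\lambda\|^2\ge1-C\epsilon\ell_\lambda/\alpha_\lambda$. Now
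$$\sum_{\lambda\subset I}\mathcal E_\lambda\ell_\lambda/\alpha_\lambda\le C\sum_{\lambda\subset I}\ell_\lambda^{d+1}\le C\ell^d .$$
Using these lower bounds for all terms but one, we obtain $\mathcal E_\lambda(\|u_\lambda\|^2-1)\le C\epsilon\ell^d$ for each $\lambda\subset I$. Since $J=0$ or $d\le3$, we have $16^{(d+2)J}\le h^{-1/200}$. Therefore
$$\|u_\lambda\|^2-1\le C\eta(J+1)16^{(d+2)J}\le\eta h^{-1/100}.$$

Next apply Lemma~\ref{lem:dom} with radius $1$ to $\mu_\lambda+\mu_{i(\lambda)}$. This gives $\|u_\lambda+u_{i(\lambda)}\|\ge2-C\epsilon/\alpha_\lambda\ge2-\eta h^{-1/100}$. By the parallelogram law, $\|u_\lambda-u_{i(\lambda)}\|^2\le8\eta h^{-1/100}$. Finally, by \eqref{eq:ident},
$$\eta\le\epsilon/h^2=(r_*\sqrt{m_*})^{-1}\le h^{d/2}/r_*\ll h^{1/4},$$
which proves the second claim.
\end{proof}

\subsection{A Rank Estimate}

We finish by comparing the rank of a matrix with its Frobenius distance from the identity, in the tradition of Welch \cite{Welch} and Alon \cite{Alon}.

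Partition the cells of level $0$ into $n/p$ \emph{clusters} $S$, each filling a dyadic cube of side $r$. For a cluster $S$ and a color $i$ we choose a cell $\nu=\nu(S,i)$ of color $i$. If $J=0$, it is the cell $i$ itself. If $J\ge1$ and $i$ lies in the $j$th class, it is a cell of level $j$ in the block of level $j$ containing $S$, and the choice depends only on $i$ and that block.

Let $a\in\M$ lie above the cube of $S$. For $\lambda\in S$ we have $\int W_{a,r}^{-1}\,d|\mu_\lambda|\le Cr/\ell^2$. We claim that
\begin{equation}\label{eq:far}
\int W_{a,r}^{-1}\,d|\mu_\nu|\le\frac{C\,\Xi^{-2/d}}{r\ell^2}\le\frac{Cr\sqrt{p_*}}{\ell^2}.
\end{equation}
The second inequality follows from \eqref{eq:ident}. If $J=0$, the first holds because $W_{a,r}^{-1}\le C/r$ on $\M$ and $\Xi\le2$. If $J\ge1$, then $W_{a,r}^{-1}\le C(R\ell_\nu)^2/r$ on the support of $\mu_\nu$. The integral is then at most
$$\frac{CR^2\sqrt J}r\le\frac C{r\ell^2}\left(\frac k{J^{1-d/4}}\right)^{2/d},$$
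and $k/J^{1-d/4}\le Cv/\Lambda\le C/\Xi$. This proves \eqref{eq:far}.

Let $w\in\R^S\subset\R^n$ and $t\in\R$. Apply Lemma~\ref{lem:dom} to $\sum_{\lambda\in S}w_\lambda\mu_\lambda+t\mu_\nu$. Since $\sum|w_\lambda|\le\sqrt{p_*}\,\|w\|$, we get
$$\|w+te_i\|\le\Big\|\sum_{\lambda\in S}w_\lambda u_\lambda+tu_\nu\Big\|+C\eta r\sqrt{p_*}\,(\|w\|^2+t^2)^{1/2}.$$
Hence, for $\delta:=C\eta r\sqrt{p_*}$ with a suitable $C$, the quadratic form
$$\mathcal Q(w,t):=\Big\|\sum_{\lambda\in S}w_\lambda u_\lambda+tu_\nu\Big\|^2-\|w+te_i\|^2+\delta(\|w\|^2+t^2)$$
is positive semidefinite. By \eqref{eq:ident}, $h^{-1/100}\ll\Xi^{-2/d}/r_*=r_*\sqrt{p_*}$. So Lemma~\ref{lem:pin} shows that the diagonal entries of $\mathcal Q$ are at most $2\delta$. The form $\mathcal Q(w,0)$ does not depend on $i$ and has trace at most $2\delta p$. Thus $\mathcal Q(w,0)\le4\delta\|w\|^2$ on some subspace $V_S\subset\R^S$ of dimension at least $p/2$.

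Define $n\times n$ matrices by $G_{\lambda i}:=\langle u_\lambda,u_i\rangle$ and $G'_{\lambda i}:=\langle u_\lambda,u_{\nu(S,i)}\rangle$, where $S$ is the cluster of $\lambda$. The Cauchy-Schwarz inequality for $\mathcal Q$ gives
$$\langle w,(G'-I)e_i\rangle^2\le\mathcal Q(w,0)\,\mathcal Q(0,1)\le8\delta^2\|w\|^2\qquad(w\in V_S).$$
Let $\Pi$ be the orthogonal projection onto $\bigoplus_SV_S$. Summing over $S$ and $i$ gives $\|\Pi(G'-I)\|_F^2\le8\delta^2n^2/p$. Since $np_*/p=kr^{-d}p_*\le m_*$, we have
$$\delta\sqrt{n/p}\le C\eta r_*\sqrt{m_*}\le CA^{-2}.$$
We now fix $A$ so large that $\|\Pi(G'-I)\|_F\le\sqrt n/8$.

We also have $\|G'-G\|_*\le n/8$. If $J=0$, the two matrices are equal. If $J\ge1$, split the rows according to the blocks of level $J$. There are at most $kh^{-3/500}\le h^{-1/100}$ such blocks, and within each of them $\nu(S,i)$ depends only on $i$. The corresponding part of $G'-G$ is the product of a matrix with rows $u_\lambda$ and a matrix with columns $u_{\nu(S,i)}-u_i$. By Lemma~\ref{lem:pin}, their Frobenius norms are at most $\sqrt{2n}$ and $\sqrt n\,h^{1/10}$. Hence $\|G'-G\|_*\le\sqrt2\,nh^{9/100}\le n/8$.

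Finally, let $\Pi'$ be the orthogonal projection onto ${\rm range}(\Pi)\cap\ker G$. As ${\rm rank}\,\Pi\ge n/2$ and ${\rm rank}\,G\le m$,
$$\frac n2-m\le\tr\Pi'=\tr\big(\Pi'\Pi(I-G')\big)+\tr\big(\Pi'(G'-G)\big)\le\sqrt n\cdot\frac{\sqrt n}8+\frac n8=\frac n4 .$$
Therefore $m\ge n/4\ge cA^{-d}m_*$.\qed

\end{document}
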